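# The Price of Choosing the Tree in Distance Assisted Recursive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance Assisted Recursive Testing (DART) tests hypotheses on an aggregation tree. When several trees are available, its authors suggest reporting the one with the most rejections. We ask how many trees one can afford to try, and find two sharp answers.

The first concerns false discoveries. Suppose $N$ trees with nodes of size at most $K$ are tried at level $\alpha$, and the longest list has $R$ rejections. The worst limiting node-level false discovery proportion is the root $x\ge\alpha$ of $x\log(x/\alpha)-x+\alpha=K(\log N)/R$, truncated at one. Choosing how to break ties in a single distance matrix can already drive this proportion to one.

The second concerns power. Suppose that $s$ of $m$ Gaussian means are nonzero and form nodes of size $k$ in an unknown one of the trees. Give a signal of mean $\mu$ the surplus $\{\mu^2/2-k^{-1}\log(m/s)\}_+$. We construct a search that controls the false discovery rate in finite samples and misses signals of total surplus at most $\log N$, to first order. Conversely, $N$ trees can hide individually undetectable signals of any smaller total surplus from every valid procedure.

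**Keywords:** multiple testing, aggregation tree, false discovery rate, selection bias, minimax power

## 1. Introduction

Distances between hypotheses can make multiple testing more powerful, because nearby weak signals can be pooled. DART (Li et al., 2023) converts the distances into a tree and tests its nodes from the leaves upward, aiming to control the false discovery rate (FDR). The tree is rarely unique. It depends on the metric, the clustering algorithm, the tuning parameters and the treatment of ties.

Li et al. (2023, Section 7) remark that one may run DART on several trees and keep the longest list without losing asymptotic validity. Li and Xie (2024) suggest trying multiple random orderings in the successor method DART2. For a bounded number of valid trees, the remark follows from a union bound. Natural families of trees, however, grow quickly with the number of hypotheses. We determine what a search over such a family costs.

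There are two scales. Keeping the longest list is safe for all families exactly when $\log N$ is negligible compared with the length of that list (Theorems 1 and 2). A search followed by a validation step is always safe. It loses no power as long as $\log N=o(s\log m)$, and beyond that scale its loss is the smallest possible in the worst case (Theorems 4 and 5). For example, let all signals have mean $\sqrt{2a\log(m/s)}$ with $1/k<a<1$. Then the minimax fraction of missed signals is asymptotically

$$
\min\left\{1,\ \frac{\log N}{(a-1/k)\,s\log(m/s)}\right\}.
$$

To our knowledge, neither sharp law was known. Three lines of work are relevant.

- *Bounds on the false discovery proportion (FDP).* Katsevich and Ramdas (2020) and Meah et al. (2024) bound the FDP simultaneously along a path of rejection sets. The latter use the same Poisson rate function as our Theorem 1. Li et al. (2019) handle selection in a bottom-up test on one tree by rescaling the surviving P-values. We treat the unadjusted nodes of DART and show that the union bound over trees is attained, although all trees share the same data.

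- *Learning the side information.* Li and Barber (2019) bound the excess FDR from learned weights by a Rademacher complexity. Ignatiadis and Huber (2021) avoid overfitting by cross-weighting. Our algorithm combines known devices: screening and cleaning (Wasserman and Roeder, 2009), Gaussian data fission (Rasines and Young, 2023; Leiner et al., 2025), a version of the truncated product (Zaykin et al., 2002), and P-value weighting (Genovese et al., 2006). Its FDR control is immediate from these works. Our contribution is its sharp power guarantee, which resembles a model selection inequality (Birgé and Massart, 2001).

- *Limits of recovery.* Without structure, the recovery boundary is $\mu^2=2\log(m/s)$ (Arias-Castro and Chen, 2017; Abraham et al., 2024). Applying this to node sums gives $\mu^2=(2/k)\log(m/s)$ for one known tree. We obtain the whole transition between these endpoints. Addario-Berry et al. (2010) study the related global detection problem for classes of supports. Our lower bound uses the soft-covering argument of Wyner (1975) and Han and Verdú (1993), and is close in spirit to the all-or-nothing results of Niles-Weed and Zadik (2020).

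## 2. Preliminaries

The $m$ hypotheses are divided into nulls $\Omega_0$ and alternatives, or signals, $\Omega_1$. Let $s=|\Omega_1|$ and fix $\alpha\in(0,1)$. Hypothesis $i$ has P-value $T_i\in(0,1)$ and score $Z_i=\bar\Phi^{-1}(T_i)$, where $\bar\Phi$ is the standard Gaussian tail function. For a nonempty set $A$, put

$$
Z_A=|A|^{-1/2}\sum_{i\in A}Z_i,\qquad T_A=\bar\Phi(Z_A).
$$

We use the same normalization for other vectors, as in $X_A$ and $\mu_A$. A rejection set $\mathcal R$ has $\mathrm{FDP}=|\mathcal R\cap\Omega_0|/(|\mathcal R|\vee1)$ and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

A *tree* $\mathcal T$ is a sequence of $L$ nested partitions of $[m]$, called layers, beginning with the singletons. Their blocks are the *nodes*. The children of a node are the blocks of the preceding layer that it contains. Distinct nodes of equal size in one tree are disjoint. A set is *null* if it lies in $\Omega_0$, and *mixed* if it meets both $\Omega_0$ and $\Omega_1$.

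Throughout, $\mathfrak F$ is a family of at most $N$ trees, specified before the P-values are seen, and all nodes have size at most $K$. In asymptotic statements, $m\to\infty$ while $K$ and $L$ are fixed. We write "w.h.p." for "with probability tending to one".

## 3. Algorithm Description

### 3.1 DART and the Longest List

On layer 1, the candidates of DART are the singletons. On a later layer, it deletes the rejected hypotheses from each node. What remains of the node is a candidate if it meets at least two children.

Let $\mathcal B^{(\ell)}$ be the set of candidates on layer $\ell$. Let $R_\ell$ count the hypotheses rejected on layers $1,\dots,\ell$, with $R_0=0$. Define

$$
m^{(\ell)}=\sum_{S\in\mathcal B^{(\ell)}}|S|,\qquad D_\ell(t)=\sum_{S\in\mathcal B^{(\ell)}}|S|\,I(T_S\le t).
$$

The threshold $\hat t^{(\ell)}$ is the largest $t\in[0,\alpha]$ such that

$$
\sum_{\ell'<\ell}m^{(\ell')}\hat t^{(\ell')}+m^{(\ell)}t\le\alpha\big[\{R_{\ell-1}+D_\ell(t)\}\vee1\big]. \tag{1}
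$$

Every candidate with $T_S\le\hat t^{(\ell)}$ is rejected in full. Layer 1 is the procedure of Benjamini and Hochberg (1995).

This is rule (3) of Li et al. (2023), with weak inequalities and two conventions. First, $m^{(\ell)}$ is the total size of the candidates, as in their Lemma 10 and in DART2; their main text prints the number of candidates. Second, we omit their lower cutoff $(m\log m)^{-1}$. By Lemma 7 below, nonzero thresholds are at least $\alpha/m$, so that cutoff is inactive for large $m$.

Write $R=R_L$, and let $V$ be the total size of the rejected null candidates. The weighted node-FDP of Li et al. (2023) is $\mathrm{FDP}_{\rm node}=V/(R\vee1)$. It equals the FDP when the tree has no mixed nodes.

The *longest-list rule* runs DART on every tree in $\mathfrak F$ and reports a largest rejection set. We denote its size by $\hat R$.

### 3.2 Validated Search

The second procedure searches with almost all of the information in the data and reserves a vanishing share for testing.

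> **Algorithm 1: Validated search** ($m\ge3$).
>
> 1. *Split.* Let $\eta=(\log m)^{-1/2}$, draw independent $\xi_i\sim\mathrm N(0,1)$, and set
> $$X_i=\sqrt{1-\eta}\,Z_i+\sqrt\eta\,\xi_i,\qquad Y_i=\sqrt\eta\,Z_i-\sqrt{1-\eta}\,\xi_i .$$
> 2. *Search.* For each $k\in[K]$ and each integer $1\le j\le\lceil\log m\rceil+1$, choose a tree in $\mathfrak F$ that maximizes the score
> $$\sum_{A\in\mathcal T,\ |A|=k}\big\{(X_A)_+^2/2-j\big\}_+ .$$
> Let $C_{k,j}$ be the union of its nodes that contribute a positive term.
> 3. *Weight.* Let $w_i$ be the average over all pairs $(k,j)$ of $I(i\in C_{k,j})/(|C_{k,j}|\vee1)$.
> 4. *Test.* Let $\hat n$ be the largest integer $n\ge0$ for which at least $n$ indices satisfy $\bar\Phi(Y_i)\le\alpha w_in$. Reject $i$ if $\bar\Phi(Y_i)\le\alpha w_i\hat n$.

The score in step 2 is the number of nodes whose statistic $(X_A)_+^2/2$ exceeds a cutoff, integrated over all cutoffs above $j$. The algorithm needs no knowledge of the number, strength or cluster size of the signals.

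## 4. Validity of the Longest List

We need one condition.

- *Condition 1. Independent nulls.* The null P-values are independent and uniform. They are independent of the alternative P-values, whose joint distribution is arbitrary.

Define $h(x)=x\log(x/\alpha)-x+\alpha$ for $x\ge\alpha$, and $h(x)=0$ for $x<\alpha$.

**Theorem 1** *Assume Condition 1 and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of DART on every tree in $\mathfrak F$ satisfies*

$$
R\,h(\mathrm{FDP}_{\rm node})\le K\big\{\log(N/\delta)+(L+1)\log(R+1)\big\}.
$$

The bound holds for every $m$ and for any way of selecting the tree. Its leading term is exact. For $\lambda\ge0$, put

$$
x_\lambda=\max\{x\le1:h(x)\le K\lambda\}.
$$

**Theorem 2** *Let $n=n_m\to\infty$.*

*(a) Assume Condition 1 and $\log N\le(\lambda+o(1))n$. For every $\epsilon>0$, the longest-list rule satisfies*

$$
\mathrm P(\hat R\ge n,\ \mathrm{FDP}_{\rm node}>x_\lambda+\epsilon)\to0 .
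$$

*(b) Let $K=M^{L-1}$ with integers $M,L\ge2$, let $n=\lfloor m^r\rfloor$ with $0<r<1$, and let $\alpha<x<x_\lambda$. There are independent Gaussian scores and families with $\log N\le\lambda n$ such that:*

- *every node has at most $M$ children, and no node is mixed;*
- *DART on any one prespecified tree of the family has $\mathrm{FDP}\le\alpha+o_P(1)$;*
- *w.h.p. the longest-list rule has $\hat R\ge n$ and $\mathrm{FDP}\ge x$.*

Since $x_0=\alpha$ and $x_\lambda>\alpha$ for $\lambda>0$, the condition $\log N=o(n)$ cannot be weakened. At $\alpha=0.05$, the worst-case FDP doubles at $\log N\approx0.019\,n/K$ and reaches one at $\log N\approx2.05\,n/K$.

Families this large arise from a single distance matrix. Suppose the hypotheses form groups of a fixed even size $\Delta+1$, such as the taxa of a genus. Let the distance be 1 within groups and 2 between groups. Run the tree construction of Li et al. (2023, Algorithm 1) with two layers, at most two children per node, and distance threshold 1. Depending on how ties are broken, it can return any perfect matching of each group.

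**Proposition 3** *Let $\mathfrak F$ consist of these trees. Suppose $\Omega_1$ is a union of groups and $s=m^{r+o(1)}$ with $0<r<1$. Let the scores be independent Gaussians of unit variance, with mean zero on $\Omega_0$ and $\sqrt{2a\log(m/s)}$ on $\Omega_1$, where $1/2<a<1$. Then the FDP of the longest-list rule converges in probability to $\min(1,\Delta\alpha)$.*

At level 0.05, groups of size 22 therefore give a limiting FDP of one, even though no tree has a mixed node.

## 5. The Optimal Power of a Search

The loss of validity in Section 4 can be avoided. We now identify the loss of power that cannot.

- *Condition 2. Sparse Gaussian signals.* The scores $Z_i\sim\mathrm N(\mu_i,1)$ are independent, with $\mu_i=0$ on $\Omega_0$ and $0<\mu_i\le C_0\sqrt{\log m}$ on $\Omega_1$. Also $s\to\infty$ and $s\le m^r$. Here $C_0$ and $r<1$ are constants.

- *Condition 3. One tree is right.* For some $k\le K$ and some tree in $\mathfrak F$, the set $\Omega_1$ is a union of nodes of size $k$, called clusters. The mean is constant within each cluster.

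Different clusters may have different means, and the other trees are unrestricted. For a given $k$, define

$$
\Lambda=\log(m/s),\qquad e_i=(\mu_i^2/2-\Lambda/k)_+ .
$$

We call $e_i$ the *surplus* of signal $i$. The signal supplies $\mu_i^2/2$ units of Kullback–Leibler information, and its share of the cost of locating its cluster in a known tree is $\Lambda/k$.

**Theorem 4** *Let $\mathcal R$ be the output of Algorithm 1.*

*(a) Under Condition 1, $\mathrm{FDR}\le\alpha$ for every $m\ge3$ and every family $\mathfrak F$.*

*(b) Under Condition 2, for each $k\le K$,*

$$
\sum_{i\in\mathcal R\cap\Omega_1}e_i\ \ge\ \max_{\mathcal T\in\mathfrak F}\sum_{A\in\mathcal T,\ |A|=k}(\mu_A^2/2-\Lambda)_+-\log N-O_P(s\sqrt{\log m}).
$$

*For $k=1$, the term $\log N$ can be omitted.*

*(c) Under Conditions 2 and 3,*

$$
\sum_{i\in\Omega_1\setminus\mathcal R}e_i\ \le\ \log N+O_P(s\sqrt{\log m}).
$$

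By the case $k=1$ of (b), the algorithm finds all but $o_P(s)$ of the signals with $\mu_i^2/2\ge(1+\epsilon)\Lambda$, whatever the family. For weaker signals, the coefficient one of $\log N$ in (c) is optimal.

To state this, fix a list of $s/k$ cluster means. A *placement* assigns these clusters to distinct nodes of size $k$ in one tree of $\mathfrak F$.

**Theorem 5** *Fix $k\ge2$ and $\epsilon\in(0,1)$. Let $m$ and $s$ be multiples of $k$, and let $s$ and the cluster means obey Condition 2. Mark any clusters that together contain at least $\epsilon s$ signals and satisfy*

$$
\max_{i\ \mathrm{marked}}\mu_i^2/2\le(1-\epsilon)\Lambda,\qquad\sum_{i\ \mathrm{marked}}e_i\le\log N-\epsilon s\Lambda .
$$

*There are families of at most $N$ two-layer trees with nodes of size at most $k$, and numbers $\delta_m\to0$, with the following property. Every procedure that has $\mathrm{FDR}\le\alpha$ under all placements satisfies, under some placement,*

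$$
\mathrm P(\text{at most }\delta_ms\text{ marked signals are rejected})\ge1-\alpha-o(1).
$$

*The procedure may be randomized and may know the family and the list of means.*

The term $\alpha$ is unavoidable, since a procedure may reject everything with probability $\alpha$.

**Corollary 6** *Under Conditions 2 and 3, let every signal have $\mu_i^2=2a\Lambda$ with $1/k<a<1$, and let $\log N/(s\Lambda)\to\zeta$. Put $f=\min\{1,\zeta/(a-1/k)\}$.*

*(a) For every family, Algorithm 1 misses a fraction at most $f+o_P(1)$ of the signals.*

*(b) Let $f'<f$ and let $k$ divide $m$. There are families for which every procedure with $\mathrm{FDR}\le\alpha$ misses, under some placement, a fraction at least $f'$ with probability at least $1-\alpha-o(1)$.*

**Proof** Each signal has surplus $(a-1/k)\Lambda$, so (a) follows from Theorem 4(c). For (b), mark a fraction of the clusters strictly between $f'$ and $f$, and apply Theorem 5 with a small $\epsilon$. ∎

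**Learning the metric.** Suppose the distance matrix is an adjustable linear combination of $d$ given matrices, and the distance thresholds are also adjustable. With a fixed tie-breaking rule, the tree of Li et al. (2023) depends only on comparisons among distances and thresholds. These are the signs of $H\le m^4+Lm^2$ linear forms in at most $d+L$ variables. The face count for hyperplane arrangements gives at most $(2H+1)^{d+L}$ sign patterns, so $\log N=O(d\log m)$.

The longest-list rule therefore controls the node-FDP on lists of length at least $n$ when $d=o(n/\log m)$. In the setting of Corollary 6, Algorithm 1 has power tending to one whenever $d=o(s)$.

## 6. Conclusion and Discussion

Trying $N$ trees and keeping the longest list can add false discoveries in proportion to $\log N$. With validation, the same search adds no FDR, and it costs at most $\log N$ units of surplus. For signals whose surplus is of order $\log m$, this is of order $\log N/\log m$ missed discoveries. Both statements are sharp.

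The results have limits. They describe the worst family of a given size, and a particular family may be cheaper to search. They assume independent nulls and bounded node sizes. The remainder in Theorem 4 is smaller than the scale $s\log m$ only by a factor $\sqrt{\log m}$, and we have not studied power numerically. Finally, the maximization in Algorithm 1 may be expensive. Any heuristic that uses only $X$ preserves FDR control, and its shortfall in score is simply added to $\log N$ in the power bound.

## Appendix A. Proofs of Main Theorems

We use three lemmas, proved in Appendix B. Each concerns DART on a single tree.

**Lemma 7** *(a) For every $\ell\ge1$, $\sum_{\ell'\le\ell}m^{(\ell')}\hat t^{(\ell')}=\alpha(R_\ell\vee1)$.*

*(b) If $D_\ell(t)\ge mt/\alpha+1$, then $\hat t^{(\ell)}\ge t$.*

**Lemma 8** *Assume Condition 1. Condition on the rejection sets of layers $1,\dots,\ell-1$, and let $U$ be the set of nulls not yet rejected. The conditional expectation of any bounded, coordinatewise nondecreasing function of $(Z_i)_{i\in U}$ is at most its expectation under independent standard Gaussians.*

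For the third lemma, let $K=M^{L-1}$, let $n=m^{r+o(1)}$ with $0<r<1$, and put $t=\alpha n/m$. A top-layer node is *full* if its subtree is complete and $M$-ary. A full node $A$ is *ready* if $T_A\le t$ and $T_B>t\log m$ for every node $B\subsetneq A$.

**Lemma 9** *(a) Suppose all but $O(n)$ hypotheses lie in full nodes. For large $m$, if the ready nodes cover at least $n+1$ hypotheses, then $R\ge n$.*

*(b) Under Condition 1, distinct null sets $A,B$ of size at most $K$ satisfy $\mathrm P(T_A\vee T_B\le t\log m)=o(t)$. A full null node is ready with probability $(1-o(1))t$.*

*(c) Suppose the scores in a full node are independent $\mathrm N(\mu,1)$, with $\mu>0$, $\mu^2\sim2a\log(m/n)$ and $1/K<a<M/K$. Then the node is ready w.h.p.*

### A.1 Proof of Theorem 1

Fix a tree. By Lemma 7(a), the numbers $\hat b_\ell=m^{(\ell)}\hat t^{(\ell)}/\alpha$ are nonnegative integers with sum $R\vee1$. Let $V_\ell$ be the contribution of layer $\ell$ to $V$. Both $\hat b_\ell$ and $V_\ell$ are determined by the rejection sets of the first $\ell$ layers.

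Fix $\theta\ge0$ and nonnegative integers $b_1,\dots,b_L$ with sum $n\ge1$. On the event $\hat b_\ell=b_\ell$,

$$
V_\ell=\sum_{S\in\mathcal B^{(\ell)},\ S\subset\Omega_0}|S|\,I(T_S\le\alpha b_\ell/m^{(\ell)}),
$$

where an empty sum is zero. Given the earlier rejection sets, the right side is nondecreasing in the surviving null scores. The candidates are disjoint, and $e^{\theta|S|/K}-1\le(e^\theta-1)|S|/K$. Lemma 8 therefore gives

$$
\mathrm E\big[e^{\theta V_\ell/K}I(\hat b_\ell=b_\ell)\mid\text{earlier rejection sets}\big]\le\exp\{(e^\theta-1)\alpha b_\ell/K\}.
$$

Apply this from layer $L$ down to layer 1, and sum over the at most $(n+1)^{L-1}$ choices of $(b_\ell)$. For $x>\alpha$, Markov's inequality with $\theta=\log(x/\alpha)$ yields

$$
\mathrm P(R=n,\ V\ge xn)\le(n+1)^{L-1}e^{-nh(x)/K}.
$$

Choose $x$ so that $nh(x)=K\{\log(N/\delta)+(L+1)\log(n+1)\}$. The right side becomes $\delta/\{N(n+1)^2\}$. Summing over $n\ge1$ and over the trees proves the theorem, since the case $R=0$ is trivial. ∎

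### A.2 Proof of Theorem 2

Part (a) follows from Theorem 1 with $\delta=1/n$, because $h$ is continuous and strictly increasing on $[\alpha,\infty)$.

For (b), fix $x'\in(x,x_\lambda)$, so that $h(x')<K\lambda$. By Stirling's formula,

$$
\mathrm P\{\mathrm{Poisson}(\alpha b)\ge x'b\}\ge e^{-bh(x')-o(b)}\qquad(b\to\infty).
$$

We can therefore fix an integer $b$ such that the maximum of $Q=\lfloor e^{K\lambda b}\rfloor$ independent $\mathrm{Poisson}(\alpha b)$ variables is at least $x'b$ with some probability $q>x/x'$.

*The family.* Take $s=K\lfloor(1-x)n/K\rfloor$ signals with the mean in Lemma 9(c). Arrange them in full nodes common to all trees.

Let $J=\lfloor n/(Kb)\rfloor$ and $p=\lfloor(m-s)/(KJ)\rfloor$. Form $J$ disjoint groups of nulls, each identified with $[K]\times\mathbb Z_p$. The $O(n)$ remaining nulls stay singletons on every layer. Within a group, each slope $u\in\{0,\dots,Q-1\}$ defines a partition into the $p$ lines

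$$
\{(i,j+ui):i\in[K]\},\qquad j\in\mathbb Z_p.
$$

Make each line a full node by ordering it by its first coordinate. A tree is specified by choosing one slope in every group. There are $Q^J\le e^{\lambda n}$ trees, and none has a mixed node.

*One group.* We have $p\to\infty$ and $pt\to\alpha b$. For large $m$ the $Qp$ lines are distinct, and each meets at most $KQ$ lines. Let $I_A$ indicate that line $A$ is ready.

We use Theorem 2 of Arratia et al. (1989). Suppose each indicator $I_A$ is independent of the indicators outside a neighborhood $\mathcal N_A\ni A$. Then the total variation distance from $(I_A)$ to independent Poisson variables with the same means is at most

$$
4\sum_A\Big\{\sum_{B\in\mathcal N_A}\mathrm EI_A\,\mathrm EI_B+\sum_{B\in\mathcal N_A\setminus\{A\}}\mathrm E(I_AI_B)\Big\}.
$$

Take $\mathcal N_A$ to be the lines meeting $A$. By Lemma 9(b), the bound is $o(pt)=o(1)$. Hence the numbers of ready lines of the $Q$ slopes converge jointly to independent $\mathrm{Poisson}(\alpha b)$ variables. With probability $q+o(1)$, some slope has at least $x'b$ ready lines.

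*All groups.* The groups are independent and $J\to\infty$. Choosing the best slope in each gives a tree whose ready null nodes cover at least $(qx'-o_P(1))n$ hypotheses. By Lemma 9(c), its ready signal nodes cover $(1-x-o_P(1))n$ more. Since $qx'>x$, Lemma 9(a) gives $\hat R\ge n$ w.h.p. On that event, $\mathrm{FDP}\ge1-s/\hat R\ge x$.

*One prespecified tree.* Apply Lemma 9(a,c) with $\lfloor s/2\rfloor$ in place of $n$. It gives $R\ge\lfloor s/2\rfloor$ w.h.p. Theorem 1 with $N=1$ then gives $\mathrm{FDP}\le\alpha+o_P(1)$. ∎

### A.3 Proof of Proposition 3

For the lower bound, fix $0<x<\min(1,\Delta\alpha)$ and set $n=\lceil s/(1-x)\rceil$. By Lemma 9(b) and the Bonferroni inequalities, a null group contains a ready pair with probability $(1+o(1))\binom{\Delta+1}{2}t$.

Choose one such pair in every null group that has one, and extend it to a perfect matching of the group. Use fixed matchings in all other groups. Ready null pairs then cover at least $(\Delta\alpha-o_P(1))n$ hypotheses, and ready signal pairs cover $(1-x-o_P(1))n$. Lemma 9(a) gives $\hat R\ge n$ w.h.p., and hence $\mathrm{FDP}\ge x$.

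For the upper bound, fix a small $\epsilon>0$. For $p$ independent uniform variables, the number below $u$ is at most $(1+\epsilon)pu+O_P(1)$, uniformly in $u$. This follows by summing Chernoff bounds over the grid $u=j/p$. The pairs in a group split into $\Delta$ perfect matchings, so the null pairs form $\Delta$ collections of independent P-values. Thus, simultaneously for all trees,

$$
V\le(1+\epsilon)\big(m\hat t^{(1)}+\Delta m\hat t^{(2)}\big)+O_P(1).
$$

Layer 1 is common to all trees and makes $O_P(s)$ rejections, by Theorem 1 with $N=L=1$. Hence $m^{(2)}=(1-o_P(1))m$ for all trees. Lemma 7(a) now gives $V\le(1+\epsilon+o_P(1))\Delta\alpha R+O_P(1)$. Since $\hat R\to\infty$ in probability and $\epsilon$ is arbitrary, the result follows. ∎

### A.4 Proof of Theorem 4

(a) The null $Y_i$ are independent standard Gaussians, independent of $X$ and of the alternative $Y_i$. The weights depend only on $X$ and sum to at most one. For fixed weights and such null P-values, the weighted step-up rule has FDR at most $\alpha\sum_{i\in\Omega_0}w_i$ (Genovese et al., 2006; Blanchard and Roquain, 2008). Conditioning on $X$ proves (a).

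(b) Fix $k$, and let $W$ be the maximum in the statement. A tree has at most $s$ non-null nodes of size $k$, so $W=O(s\log m)$. We may assume $\log N\le W$, since otherwise there is nothing to prove. Note that $\Lambda\asymp\log m$. Take $j=\lceil\Lambda\rceil+1$ and write $C=C_{k,j}$. All sums over nodes below are restricted to size $k$.

*Step 1: the score available from noise.* For each tree define

$$
G_{\mathcal T}=\sum_{A\subset\Omega_0}(X_A^2/2-\Lambda)_++\sum_{A\not\subset\Omega_0}\ \sum_{i\in A\cap\Omega_0}X_i^2/2 .
$$

The terms are independent. The first sum has at most $m$ terms, and the second has at most $ks$. Let $\theta=1-1/\Lambda$. For a standard Gaussian $\xi$,

$$
\mathrm Ee^{\theta\xi^2/2}=\sqrt\Lambda,\qquad
\mathrm Ee^{\theta(\xi^2/2-\Lambda)_+}\le1+e^{-\theta\Lambda}\sqrt\Lambda\le1+3(s/m)\sqrt\Lambda .
$$

Therefore $\log\mathrm Ee^{\theta G_{\mathcal T}}=O(s\sqrt\Lambda)$, uniformly in $\mathcal T$. Also $\theta^{-1}\log N=\log N+O(s)$. Markov's inequality and a union bound give, w.h.p.,

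$$
\max_{\mathcal T\in\mathfrak F}G_{\mathcal T}\le\log N+O(s\sqrt\Lambda). \tag{2}
$$

*Step 2: the selected list.* Since $\eta\mu_i^2=O(\sqrt\Lambda)$, we have, uniformly in $i$ and $A$,

$$
\mathrm E|X_i^2-\mu_i^2|=O(\sqrt\Lambda),\qquad\mathrm E|(X_A)_+^2-\mu_A^2|=O(\sqrt\Lambda).
$$

A fixed tree attaining $W$ thus has score at least $W-O_P(s\sqrt\Lambda)$, and so does the selected tree.

For a non-null node $A$, the Cauchy–Schwarz inequality and $j\ge\Lambda|A\cap\Omega_1|/k$ give

$$
X_A^2/2-j\le\sum_{i\in A\cap\Omega_0}X_i^2/2+\sum_{i\in A\cap\Omega_1}(X_i^2/2-\Lambda/k).
$$

Summing over the nodes that form $C$ shows that the selected score is at most

$$
\max_{\mathcal T}G_{\mathcal T}+\sum_{i\in C\cap\Omega_1}e_i+\frac12\sum_{i\in\Omega_1}|X_i^2-\mu_i^2| .
$$

Together with (2), this yields

$$
\sum_{i\in C\cap\Omega_1}e_i\ge W-\log N-O_P(s\sqrt\Lambda). \tag{3}
$$

*Step 3: validation.* Each null node in the list contributes at least one to the selected tree's $G_{\mathcal T}$, because $j\ge\Lambda+1$. By (2), $|C|=O(s\log m)$ w.h.p. There are $O(\log m)$ lists, so $w_i\ge c/(s\log^2m)$ on $C$ for a constant $c>0$.

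If $e_i>0$, then $\mathrm EY_i$ is at least a constant times $(\log m)^{1/4}$. Hence

$$
\mathrm P\{\bar\Phi(Y_i)>(\log m)^{-4}\}=o(1/\log m).
$$

Let $E$ be the set of $i\in C$ with $e_i>0$ and $\bar\Phi(Y_i)\le(\log m)^{-4}$. It omits $O_P(s/\log m)$ of the members of $C$ with positive surplus.

If $|E|\ge s/\log m$, then $\alpha w_i|E|\ge(\log m)^{-4}$ on $E$ for large $m$, so all of $E$ is rejected. Otherwise $E$ itself has fewer than $s/\log m$ members. In both cases, validation loses $O_P(s/\log m)$ signals of positive surplus, and so $O_P(s)$ total surplus. With (3), this proves the inequality in (b). For $k=1$, all trees have the same nodes, so (2) needs no union bound.

(c) Under Condition 3, evaluating the sum at the right tree gives $W\ge\sum_{i\in\Omega_1}e_i$. Now apply (b). ∎

### A.5 Proof of Theorem 5

Let $n$ be the number of marked signals. Put the unmarked clusters on fixed nodes common to all trees. Their scores carry no information about the rest, so we restrict attention to the other $m'=m-s+n$ hypotheses.

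Draw $N$ independent uniform partitions $\mathcal T_1,\dots,\mathcal T_N$ of these hypotheses into blocks of size $k$. Choose one uniformly, and assign the $b=n/k$ marked clusters to distinct blocks of it uniformly at random. Let $S$ be the set of marked signals, and define

$$
\pi_i=\mathrm P(i\in S\mid Z,\mathcal T_1,\dots,\mathcal T_N).
$$

We will show that

$$
\mathrm E\sum_i\pi_i^2=\mathrm E\sum_{i\in S}\pi_i=o(s). \tag{4}
$$

The first equality is the tower property. In computing the second expectation, symmetry lets us take the chosen partition to be $\mathcal T_1$.

Let $g(\mathcal T)$ be the density of $Z$ given the chosen partition $\mathcal T$, relative to independent standard Gaussians. Let $\bar g$ be its average over all partitions, and put $\Gamma_u=g(\mathcal T_u)/\bar g$.

*Step 1: the evidence for the true tree.* Put $\bar\nu=\sqrt{2k\Lambda}$, $y=n/m'$, and

$$
v_A=\sup_{0\le\nu\le\bar\nu}\exp(\nu Z_A-\nu^2/2).
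$$

The likelihood ratio for any marked cluster on block $A$ is at most $v_A$. Since $\binom{m'/k}{b}\ge y^{-b}$,

$$
g(\mathcal T_1)\le\binom{m'/k}{b}^{-1}\sum_{\mathcal I\subset\mathcal T_1,\ |\mathcal I|=b}\ \prod_{A\in\mathcal I}v_A\le\prod_{A\in\mathcal T_1}(1+yv_A).
$$

A null block has $\mathrm Ev_A=1+\bar\nu/\sqrt{2\pi}$. The null blocks therefore contribute $O_P(s\sqrt\Lambda)$ to the logarithm of the product. For an occupied block,

$$
\log(1+yv_A)\le\log2+(Z_A^2/2+\log y)_+ .
$$

Here $\log y=-\Lambda+O(1)$ and $\mathrm E|Z_A^2-\mu_A^2|=O(\sqrt\Lambda)$. It follows that

$$
\log g(\mathcal T_1)\le\sum_{i\ \mathrm{marked}}e_i+O_P(s\sqrt\Lambda).
$$

Moreover $\mathrm P(\bar g\le e^{-s})\le e^{-s}$, because $\bar g$ is the density of $Z$ relative to a probability measure. By the assumption on the marked surplus, w.h.p.

$$
\Gamma_1\le\tau:=Ne^{-\epsilon s\Lambda/2}. \tag{5}
$$

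*Step 2: the other trees outweigh it.* Given $Z$, the variables $\Gamma_2,\dots,\Gamma_N$ are independent with mean one. Bayes' formula gives, for $u\ge2$,

$$
\mathrm E\{\Gamma_uI(\Gamma_u\le\tau)\mid Z\}=\mathrm P(\Gamma_1\le\tau\mid Z).
$$

This tends to one in probability by (5). Each truncated variable has conditional variance at most $\tau=o(N)$. Since $N\to\infty$, Chebyshev's inequality gives, w.h.p.,

$$
\sum_{u\ge2}\Gamma_u\ge N/2. \tag{6}
$$

Let $\pi_i^{(u)}$ be the posterior probability that $i\in S$ when the chosen partition is known to be $\mathcal T_u$. Let $\bar\pi_i=\mathrm P(i\in S\mid Z)$. Then

$$
\pi_i=\frac{\sum_u\Gamma_u\pi_i^{(u)}}{\sum_u\Gamma_u},\qquad
\mathrm E\big(\Gamma_u\pi_i^{(u)}\mid Z,S\big)=\bar\pi_i\quad(u\ge2).
$$

The second identity holds because $\mathcal T_u$ is independent of $(Z,S)$. Use (5) and (6) where they hold, and $\sum_{i\in S}\pi_i\le n$ elsewhere. This gives

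$$
\mathrm E\sum_{i\in S}\pi_i\le o(n)+2n\tau/N+2\,\mathrm E\sum_{i\in S}\bar\pi_i . \tag{7}
$$

*Step 3: recovery without a tree.* After averaging over the partition, the prior on the mean vector is exchangeable. Suppose $Z_i\ge Z_j$. Swapping coordinates $i$ and $j$ in a mean vector with $\mu_i=0<\mu_j$ does not decrease the likelihood. Hence $\bar\pi_i\ge\bar\pi_j$.

Let $z=\sqrt{2(1-\epsilon/2)\Lambda}$. The number of null scores above $z$ is binomial with mean $se^{(\epsilon/2+o(1))\Lambda}$, so it exceeds $ne^{\epsilon\Lambda/4}$ w.h.p. Since $\sum_i\bar\pi_i=n$, every index with $Z_i\le z$ then has $\bar\pi_i\le e^{-\epsilon\Lambda/4}$. A marked score exceeds $z$ with probability $o(1)$, uniformly over the marked signals. Thus $\mathrm E\sum_{i\in S}\bar\pi_i=o(n)$, and (7) proves (4).

*Step 4: testing.* By (4), there are $\delta_m\to0$ and a deterministic choice of the partitions for which $\mathrm E\sum_i\pi_i^2\le\delta_m^4s$ under the random placement. For any procedure, the Cauchy–Schwarz inequality gives

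$$
\mathrm E\big[|\mathcal R\cap S|\,I(|\mathcal R|\le s/\delta_m)\big]
=\mathrm E\Big[\sum_{i\in\mathcal R}\pi_i\,I(|\mathcal R|\le s/\delta_m)\Big]\le\delta_m^{3/2}s .
$$

If $|\mathcal R|>s/\delta_m$, then $\mathrm{FDP}\ge1-\delta_m$. By FDR control, that event has probability at most $\alpha/(1-\delta_m)$. Hence

$$
\mathrm P(|\mathcal R\cap S|>\delta_ms)\le\delta_m^{1/2}+\alpha/(1-\delta_m).
$$

This holds on average over placements, and so for at least one placement. ∎

## Appendix B. Proofs of Lemmas

**Proof of Lemma 7.** We prove (a) by induction. The value $t=0$ is feasible in (1). The feasible set is closed because $D_\ell$ is nondecreasing and right-continuous.

If $\hat t^{(\ell)}<\alpha$, then (1) is an equality at $\hat t^{(\ell)}$, since otherwise a slightly larger value would be feasible. If $\hat t^{(\ell)}=\alpha$, the left side exceeds its value after the preceding layer by $\alpha m^{(\ell)}$. The right side exceeds that value by at most the same amount, so equality holds again.

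For (b), the hypothesis and $D_\ell\le m$ imply $t<\alpha$. By (a), the left side of (1) is at most

$$
\alpha(R_{\ell-1}+1)+mt\le\alpha\{R_{\ell-1}+D_\ell(t)\}.
$$

Thus $t$ is feasible. ∎

**Proof of Lemma 8.** Fix a possible sequence of rejection sets, which determines $U$, and fix the scores outside $U$. We claim that the event of observing this sequence is decreasing in $(Z_i)_{i\in U}$.

Lower some of these scores and proceed by induction over the first $\ell-1$ layers. The candidates on the current layer are unchanged. The rejected ones avoid $U$ and keep their P-values, while the other P-values can only increase. So the count in (1) does not increase at any $t$, and it is unchanged at the old threshold. The threshold and the rejection set are therefore unchanged. This proves the claim.

Under a product measure, a bounded increasing function and a bounded decreasing function have nonpositive covariance (Harris, 1960). Apply this to the given function and the indicator of the event. Then integrate over the scores outside $U$. ∎

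**Proof of Lemma 9.** (a) Suppose $R<n$. Every full node containing no rejection contributes $K$ to each $m^{(\ell)}$. Hence $m^{(\ell)}\ge m-O(n)-Kn\ge m/2$, and Lemma 7(a) gives $\hat t^{(\ell)}\le2t<t\log m$.

By induction over the layers, every ready node reaches layer $L$ intact. Thus $D_L(t)\ge n+1=mt/\alpha+1$. Lemma 7(b) now gives $R\ge n+1$, a contradiction.

(b) The correlation of $Z_A$ and $Z_B$ is at most some $\varrho<1$ depending only on $K$. Put $z=\bar\Phi^{-1}(t\log m)$. Then

$$
\mathrm P(Z_A\ge z,\ Z_B\ge z)\le\mathrm P(Z_A+Z_B\ge2z)\le\bar\Phi\big(z\sqrt{2/(1+\varrho)}\big)=t^{2/(1+\varrho)+o(1)}=o(t).
$$

A union bound over the proper subnodes gives the second statement.

(c) Both $\bar\Phi^{-1}(t)$ and $\bar\Phi^{-1}(t\log m)$ are asymptotic to $\sqrt{2\log(m/n)}$. Relative to this quantity, the mean of the node's score tends to $\sqrt{aK}>1$. For each proper subnode, the corresponding limit is at most $\sqrt{aK/M}<1$. All these scores have variance one, so the node is ready w.h.p. ∎

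## References

K. Abraham, I. Castillo, and E. Roquain. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 52, 2024.

L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 38, 2010.

E. Arias-Castro and S. Chen. Distribution-free multiple testing. *Electronic Journal of Statistics*, 11, 2017.

R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17, 1989.

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society: Series B*, 57, 1995.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 2008.

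C. R. Genovese, K. Roeder, and L. Wasserman. False discovery control with p-value weighting. *Biometrika*, 93, 2006.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. *Journal of the Royal Statistical Society: Series B*, 83, 2021.

E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Annals of Statistics*, 48, 2020.

J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120, 2025.

A. Li and R. F. Barber. Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. *Journal of the Royal Statistical Society: Series B*, 81, 2019.

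X. Li, A. D. Sung, and J. Xie. DART: Distance assisted recursive testing. *Journal of Machine Learning Research*, 24, 2023.

X. Li and J. Xie. DART2: a robust multiple testing method to smartly leverage helpful or misleading ancillary information. arXiv:2409.03618, 2024.

Y. Li, Y.-J. Hu, and G. A. Satten. A bottom-up approach to testing hypotheses that have a branching tree dependence structure, with false discovery rate control. arXiv:1903.06850, 2019.

I. Meah, G. Blanchard, and E. Roquain. False discovery proportion envelopes with m-consistency. *Journal of Machine Learning Research*, 25, 2024.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *Advances in Neural Information Processing Systems*, 33, 2020.

D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023.

L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37, 2009.

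A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

D. V. Zaykin, L. A. Zhivotovsky, P. H. Westfall, and B. S. Weir. Truncated product method for combining P-values. *Genetic Epidemiology*, 22, 2002.
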